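# Logarithmic-Cost Credit Assignment in Markov Teams with Bounded Fixed-Order Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequential cooperative team, $K$ agents act in turn and share one reward, and each agent needs a counterfactual credit. Replay spends reward calls on every agent, and ridge regression on interactions among $d$ agents can need order $K^d$ calls. We determine how many calls are necessary when the joint policy is known and Markov and each agent has $A$ actions. The mean reward is a sum of $d$-agent interactions, with $d$ fixed, and is bounded by one at every joint action. For small $\epsilon$ and $K\ge\epsilon^{-2}$, estimating all $K$ credits from noisy rewards to summed squared error $\epsilon$ takes
$$\frac{A^d}{\epsilon^{d+1}}+\frac{A^{d-1}\log K}{\epsilon^2}$$
calls in the worst case, up to factors polylogarithmic in $A/\epsilon$. No mixing, coverage or sparsity is assumed. A weighted Lasso on ordinary rollouts also achieves logarithmic dependence on $K$, in polynomial time. The main tool is an approximation theorem of Bohnenblust–Hille type for every finite Markov chain, with bounds independent of its length. Some restriction on the policy is necessary: with unrestricted memory, pairwise rewards can require $\Omega(K)$ calls.

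## 1 Introduction

Many multi-agent systems are pipelines in which only the final outcome is scored. Scoring may require a test suite, a human judge or a physical trial, while evaluating the agents' policies is comparatively cheap. The basic statistical question is how many reward calls it takes to tell every agent what its action contributed.

Deshmukh et al. (2026) define the target credit, the Sequential Aristocrat Utility (SeqAU) advantage. Their algorithm COSAC estimates it by fitting a reward model and evaluating counterfactuals through the policy alone. Their analysis covers additive models, and its constants depend on empirical coverage and may grow with the team. Their experiments show that interaction features matter, and they list the combinatorial growth of these features as a limitation.

For agents that act independently and uniformly, learning theory suggests that this growth is harmless. Eskenazis and Ivanisvili (2022) learn bounded polynomials of fixed degree from $O(\log K)$ uniform samples. Their argument needs the orthogonality of Fourier characters, which is lost when agents respond to one another. Those responses are what make sequential credit assignment a separate problem.

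We prove that the logarithmic cost holds under arbitrary Markov dependence. The chain may be inhomogeneous or deterministic in places, and it need never forget its first action.

**Our contributions.** All results concern rewards of fixed interaction order $d$ that are bounded at every joint action.

1. **Compression under every Markov policy.** The reward is well approximated by an order-$d$ function of few agents whose interaction terms have small total absolute value. Neither bound depends on $K$ or on the transition probabilities (Theorem 2).

2. **An efficient estimator.** For a known Markov policy, one weighted Lasso fit gives all credits from $\tilde O(A^d\epsilon^{-d-1}\log K)$ rollouts (Theorem 3). The tilde hides only powers of $\log(A/\epsilon)$.

3. **The minimax cost.** For small $\epsilon$ and $K\ge\epsilon^{-2}$, we determine the number of noisy reward calls jointly in $K$, $A$ and $\epsilon$, up to the same factors (Theorem 4). The lower bound allows adaptive replay and holds for independent agents. Markov dependence therefore adds at most these factors to the worst-case cost.

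4. **The price of memory.** For policies with $W$ memory states, the cost is at most polynomial in $W$ and logarithmic in $K$. For $d\ge2$ and large enough teams, polynomial dependence on $W$ is unavoidable (Theorem 5).

## 2 Background

**Regime.** Agent $k$ chooses $a_k\in[A]=\{1,\dots,A\}$, where $A,K\ge2$. The joint policy is *Markov* if
$$\pi(a)=\pi_1(a_1)\prod_{k=2}^K\pi_k(a_k\mid a_{k-1}).$$
The kernels are arbitrary and are known to the learner. The sequential bandit testbed of Deshmukh et al. has this form. Section 5 treats longer memory.

A *reward call* at a joint action $a$ returns a fresh sample $R\in[-1,1]$ with mean $f(a)$. Let $\mathcal P_d$ be the space of functions $\sum_{|V|\le d}g_V(a_V)$, where $V$ ranges over sets of agents. Any $d$ agents may interact, however far apart they are. The reward class is
$$\mathcal F_d=\{f\in\mathcal P_d:\|f\|_\infty\le1\}.$$

**Notation.** We write $\|h\|^2=\mathbb E_\pi h^2$. The norm $\|h\|_\infty$ is the maximum of $|h|$ over all of $[A]^K$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. For an accuracy $\epsilon\in(0,1/2]$, put $\mathcal L=\log(A/\epsilon)$.

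**Credits and their error.** Let $E_kh(a)$ be the mean of $h$ when the prefix $a_{\le k}$ is kept and the remaining agents follow $\pi$. The SeqAU advantage of agent $k$ is $\mathsf A_k[f]$, where
$$\mathsf A_k[h]=E_kh-E_{k-1}h.$$
We score estimates $\hat{\mathsf A}_k(a_{\le k})$ by their error summed over the whole team,
$$\mathcal E=\sum_{k=1}^K\big\|\hat{\mathsf A}_k-\mathsf A_k[f]\big\|^2 .$$
Martingale increments are orthogonal, so for every policy
$$\sum_k\|\mathsf A_k[h]\|^2=\operatorname{Var}_\pi(h)\le\|h\|^2. \tag{1}$$
Credits computed from a model $\hat f$ thus have $\mathcal E=\operatorname{Var}_\pi(\hat f-f)$.

This error also controls policy updates. By Cauchy–Schwarz, $\hat f$ predicts the gain from moving to any policy $\pi'$ within $\sqrt{\chi^2(\pi'\|\pi)\,\mathcal E}$.

**Roadmap.** Section 3 states the structural theorem. Section 4 gives the estimator, and Section 5 gives the upper and lower bounds. Proofs are in Appendices B–D.

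## 3 Compressing the Team Reward

A bounded reward can be a sum of very many interaction terms that mostly cancel. The following quantity measures the terms before cancellation.

**Definition 1 (Interaction mass).** The *mass* of a representation $g=\sum_{|V|\le d}g_V(a_V)$ is $\max_{a\in[A]^K}\sum_V|g_V(a_V)|$.

**Theorem 2 (Compression).** *Let $\pi$ be any Markov policy, $f\in\mathcal F_d$ and $\epsilon\in(0,1/2]$. There are a set $J$ of agents and a function $g=\sum_{V\subseteq J,\,|V|\le d}g_V(a_V)$ such that*
$$\|f-g\|^2\le\epsilon,\qquad |J|\le C\mathcal L^C\,\frac{A^{d-1}}{\epsilon},\qquad \operatorname{mass}(g)\le C\mathcal L^C\,\epsilon^{-(d-1)/2}.$$

The approximant has the same interaction order as $f$, and its mass depends only polylogarithmically on the number of actions. Both facts are needed for the sharp rates below.

**Why dependence is an obstacle.** Under the uniform distribution, one obtains $g$ by deleting small Fourier coefficients. Suppose instead that every agent copies the first agent's uniformly random sign, and let $f=K^{-1}\sum_ka_k$. Each coefficient is $1/K$, so all are deleted, although $f=a_1$ on every rollout. Small terms must be combined along the chain before any can be discarded.

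**The checkpoint expansion.** The proof combines them in four steps.

1. We choose checkpoint agents and replace each stretch between checkpoints by its expected continuation. This uses COSAC's fictitious continuations as an analytic device.
2. We regroup the checkpoints dyadically and repeat $d$ times. The resulting coefficients are iterated difference rewards in the sense of Wolpert and Tumer (2001). They define bounded multilinear forms.
3. A martingale inequality takes the place of orthogonality, so small coefficients can now be deleted.
4. The number of checkpoints initially depends on a constant $M$ that could be as large as $A^K$. The expansion bounds $M$ in terms of $A$ and $\log M$. This forces $M\le CA^{2d+2}$ and removes $K$.

## 4 Estimating Credits with a Weighted Lasso

### 4.1 The estimation problem and prior approaches

Counterfactual replay, as in C3 (Chen et al., 2026), scores fresh continuations at each agent. It needs no reward structure, but it makes at least one call per agent.

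COSAC's ridge regression shares one batch among all agents. However, a ridge fit to $N$ rollouts lies in a space of dimension at most $N$ determined by the batch actions. Take independent uniform binary agents. The $\binom Kd$ parities of order $d$ are orthonormal and centered, so their squared projections onto the centered version of this space sum to at most $N$. For some parity reward, the credits of the ridge fit therefore satisfy
$$\mathbb E\,\mathcal E\ge1-N\Big/\binom Kd .$$
This is the standard dimension argument (see Kamath et al., 2020). An $\ell_1$ penalty avoids it.

### 4.2 Algorithm and cost

We use COSAC's indicator features, extended to order $d$. For $i=(V,u)$ with $|V|\le d$ and $u\in[A]^V$, let $\phi_i(a)=\mathbf 1[a_V=u]$ and $p_i=\mathbb E_\pi\phi_i$. The index set $\mathcal I$ has size at most $(KA+1)^d$. Write $g_\theta=\sum_i\theta_i\phi_i$.

**Algorithm 1.** Given a batch size $N$ and a failure probability $\delta$:

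1. Sample $N$ rollouts $a^{(n)}\sim\pi$ and obtain one reward $R^{(n)}$ for each.
2. Put $\nu=\log(2|\mathcal I|/\delta)$ and $\lambda_i=\sqrt{2p_i\nu/N}+2\nu/N$.
3. Let $\hat f=g_{\hat\theta}$, where $\hat\theta$ minimizes
$$\|g_\theta\|^2-\frac2N\sum_{n=1}^NR^{(n)}g_\theta(a^{(n)})+2\sum_i\lambda_i|\theta_i|. \tag{2}$$
4. Return $\hat{\mathsf A}_k=\mathsf A_k[\hat f]$ for every $k$.

The quadratic term in (2) is an expectation under the policy and uses no reward calls. Both it and the credits in Step 4 are computed exactly from products of transition matrices. Step 3 is a convex quadratic program. For fixed $d$, the running time is polynomial in $K$, $A$ and $N$. The algorithm does not need to find the set $J$.

## 5 Theoretical Analysis

The first guarantee also covers rewards that are only approximately of order $d$.

**Theorem 3 (Lasso guarantee).** *Let $\pi$ be any Markov policy, let the reward take values in $[-1,1]$ with arbitrary mean $f$, and let $\epsilon,\delta\in(0,1/2]$. If*
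$$N\ge C\mathcal L^C\,\frac{A^d}{\epsilon^{d+1}}\log\frac K\delta,$$
*then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal E\le\epsilon+2\min_{f^\circ\in\mathcal F_d}\|f-f^\circ\|^2.$$

The bound involves no smallest eigenvalue, minimum action probability or mixing time.

To state the optimal cost, we allow algorithms that call the reward adaptively at arbitrary joint actions. This includes every form of replay. Let $N^*(\pi)$ be the least number of calls with which some algorithm achieves $\mathcal E\le\epsilon$ with probability at least $0.9$, for every reward with values in $[-1,1]$ and mean in $\mathcal F_d$.

**Theorem 4 (Minimax number of reward calls).** *Put*
$$\Psi=\frac{A^d}{\epsilon^{d+1}}+\frac{A^{d-1}\log K}{\epsilon^2}.$$

*(a) For every Markov policy and every $\epsilon\le1/2$, we have $N^*(\pi)\le C\mathcal L^C\Psi$. Ordinary rollouts suffice.*

*(b) There is $\epsilon_0(d)>0$ such that, for $\epsilon\le\epsilon_0$ and $K\ge\epsilon^{-2}$, the independent uniform policy has $N^*(\pi)\ge c\,\Psi/\log^{d+1}A$.*

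The first term pays for estimating interactions among the agents in $J$, and the second pays for locating them. The estimator in (a) uses exhaustive search. Algorithm 1 is within a factor $C\mathcal L^C\log K$ of the minimax cost. For fixed $A$ and small fixed $\epsilon$, its $O(\log K)$ cost is optimal.

Finally, say that a policy has *memory $W$* if there are summaries $z_k\in[W]$ with the following properties: $z_0$ is fixed, $z_k$ is a function of $(k,z_{k-1},a_k)$, and agent $k$ sees the prefix only through $z_{k-1}$.

**Theorem 5 (Memory).**

*(a) For policies with memory $W$, Theorems 3 and 4(a) hold with $AW$ in place of $A$, when the estimators are run on the pairs $(a_k,z_k)$.*

*(b) Let $d\ge2$, let $W\ge2$ be a power of two, and let $K\ge\lfloor d/2\rfloor W$ and $\epsilon\le0.01$. Some policy with binary actions and memory $W$ has $N^*(\pi)\ge W^{\lfloor d/2\rfloor}/20$.*

For pairwise rewards, binary actions and small fixed accuracy, the worst-case cost is therefore $\Theta(\log K)$ with bounded memory and $\Omega(K)$ with unrestricted memory.

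## 6 Conclusion

For bounded rewards of fixed interaction order, all counterfactual credits in a Markov team can be estimated from logarithmically many reward calls. Up to factors polylogarithmic in $A/\epsilon$, no Markov team is harder than an independent one in the regime of Theorem 4. The number of interaction features is not a statistical obstacle, but the memory that agents pass downstream can be.

**Limitations and open directions.** The constants and logarithmic exponents depend on $d$ and are not optimized. Accuracy is measured against the reward range, so the guarantees are informative when $\epsilon<\operatorname{Var}_\pi f$. The lower bounds use noisy rewards. We analyze one known policy in one context, and we do not prove convergence of training. The exponent of $W$ remains open between $\lfloor d/2\rfloor$ and $d$.

Theorem 2 needs boundedness at all joint actions. Suppose actions switch from $0$ to $1$ at a uniform time $\tau\in[K]$, and put $a_0=0$. The additive function $\sum_k(-1)^k(a_k-a_{k-1})$ equals $(-1)^\tau$ on every rollout, and no function of $o(K)$ agents approximates it.

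## A Extended related work

**Credit assignment.** Aristocrat utility and default-action difference rewards are due to Wolpert and Tumer (2001). Foerster et al. (2018) estimate counterfactual credits with a learned critic. The SeqAU target, and the plan of fitting one reward model and evaluating counterfactuals through the policy, come from Deshmukh et al. (2026). Efroni et al. (2021) learn additive rewards from trajectory-level feedback.

**Low-degree learning.** For $d=1$, logarithmic cost under any distribution is classical, because a bounded additive function has bounded mass. For higher order, the closest results concern the uniform distribution. Eskenazis and Ivanisvili (2022) obtain $O_d(\epsilon^{-d-1}\log K)$ samples on the Boolean cube. Theorem 3 extends this rate to every Markov chain, up to powers of $\log(1/\epsilon)$. The junta theorem on the cube is due to Dinur et al. (2007). Eskenazis et al. (2023) use it to bound metric entropy, and they prove logarithmic lower bounds with address functions, which we adapt in Appendix D. Klein et al. (2023), Defant et al. (2026) and Slote and Volberg (2026) treat larger alphabets with the uniform measure.

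**Dependent inputs.** Chandrasekaran et al. (2026) establish low-degree approximation for high-temperature graphical models. Chandrasekaran and Klivans (2025) learn juntas under smoothed Markov random fields. We know of no earlier length-independent compression theorem for bounded polynomials under arbitrary Markov chains.

**Borrowed techniques.** The logarithmic bound for triangular truncation goes back to Kwapień and Pełczyński (1970), and our dyadic indexing is that of Fenwick (1994). Lemma 6 combines the supermartingale of Bercu and Touati (2008) with the Gaussian mixture of de la Peña et al. (2004). The Lasso argument with a known Gram matrix is standard (see Bunea et al., 2010).

## B Proof of Theorem 2

Fix a Markov policy. The operators $E_k$ are defined at every joint action, including those of probability zero. They satisfy $E_jE_k=E_{\min(j,k)}$ and act on $L_2(\pi)$ as orthogonal projections.

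We use the Markov property in the following form. If $\phi$ depends only on $a_V$ and $\max V>k\ge1$, then $E_k\phi$ depends only on the coordinates in $(V\cap[k])\cup\{k\}$. In particular, $E_k$ never increases the number of coordinates on which a function depends.

Action $1$ serves as a default. For $1\le k\le K+1$, define
$$T_kh(a)=h(a_{<k},1,\dots,1).$$

### B.1 Classical inequalities

Let $\Phi(\sigma)=\sum c_{j_1\dots j_r}\sigma^1_{j_1}\cdots\sigma^r_{j_r}$ be a real multilinear form in sign vectors $\sigma^1,\dots,\sigma^r$, with $1\le r\le d$. We use the multilinear Khintchine, Littlewood and Bohnenblust–Hille inequalities (Bohnenblust and Hille, 1931; Blei, 2001). For independent uniform signs and every slot $s$, they state that
$$\|c\|_{\ell_2}\le C\,\mathbb E_\sigma|\Phi(\sigma)|, \tag{3}$$
$$\sum_j\Big(\sum_{j_1,\dots,j_r:\ j_s=j}c_{j_1\dots j_r}^2\Big)^{1/2}\le C\max_\sigma|\Phi|,\qquad \|c\|_{\ell_{2r/(r+1)}}\le C\max_\sigma|\Phi|. \tag{4}$$

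**Lemma 6.** *Let $D_j$ be finitely many martingale differences for a filtration $(\mathcal G_j)$. Put $Z=\sum_jD_j$ and $S=\sum_j(D_j^2+\mathbb E[D_j^2\mid\mathcal G_{j-1}])$. If $S\le U$ for a constant $U\ge3$, then*
$$\mathbb E\,(Z^2-6S\log U)_+\le10\,U^{-1}\log U.$$

*Proof.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$, applied conditionally to each difference, gives $\mathbb E e^{\lambda Z-\lambda^2S/2}\le1$ for all real $\lambda$. Average over $\lambda\sim\mathcal N(0,U)$. For $Y=Z^2/(S+1/U)$, this yields $\mathbb Ee^{Y/2}\le\sqrt{1+U^2}\le2U$.

With $y=6\log U$, we have
$$(Z^2-yS)_+\le2U(Y-y)_++y/U\le2Ue^{(Y-y)/2}+y/U.$$
The expectation is at most $(4+6\log U)/U$. ∎

### B.2 Sequential difference rewards have a small sum

**Lemma 7.** *Let $h\in\mathcal P_d$ and $a,b\in[A]^K$. For disjoint nonempty intervals $[s_1,s_1'),\dots,[s_m,s_m')$ of agents,*
$$\sum_{j=1}^m\big|h(a_{<s_j},b_{[s_j,s_j')},1,\dots,1)-h(a_{<s_j},1,\dots,1)\big|\le C\log^d(2m)\,\|h\|_\infty .$$

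*Proof.* Assume $\|h\|_\infty=1$, order the intervals from left to right, and put $s_0=1$. For $x,y\in[0,1]^m$, build a random joint action from $(1,\dots,1)$ using independent coins. First overwrite each interval $[s_{i-1},s_i)$ by $a$ with probability $x_i$. Then overwrite each $[s_j,s_j')$ by $b$ with probability $y_j$.

The mean $P(x,y)$ of $h$ is a multi-affine polynomial of degree at most $d$ in $x$ and at most $d$ in $y$. It is bounded by one on $[0,1]^{2m}$. Let $x^j=(\mathbf 1[i\le j])_i$. The $j$th difference in the statement is
$$\frac{\partial P}{\partial y_j}(x^j,0)=\sum_{q=0}^d\frac1{q!}\nabla^{q+1}P(0)[x^j,\dots,x^j,\mathbf e_j], \tag{5}$$
where the first $q$ arguments are $x$-directions and the last is a $y$-direction.

For $n\le d+1$, the form $\nabla^nP(0)$ is bounded by $C$ on vectors with entries in $[-1,1]$. To see this, take $z^1,\dots,z^n\in[0,1]^{2m}$. The polynomial $t\mapsto P(\sum_it_iz^i)$ has degree at most $2d$ and is bounded by one on $[0,1/n]^n$. Equivalence of norms in finite dimension bounds its coefficient of $t_1\cdots t_n$, which is $\nabla^nP(0)[z^1,\dots,z^n]$. For general vectors, split into positive and negative parts.

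Next partition $\{(i,j):i\le j\}$ into $\kappa=1+\lceil\log_2m\rceil$ layers. One layer is the diagonal. Each other layer consists of the rectangles (left half) × (right half) of the dyadic intervals of one length. Within a layer, the rectangles have disjoint row sets and disjoint column sets.

Choose a layer uniformly and give each of its rectangles an independent uniform sign. Let $\alpha_i$ be the sign of the rectangle containing row $i$, and $\beta_j$ that of the rectangle containing column $j$, with value zero if there is none. Then $x^j=\kappa\,\mathbb E[\beta_j\alpha]$.

Take $q$ independent copies of $(\alpha,\beta)$. For any signs $\sigma_j$,
$$\sum_j\sigma_j\nabla^{q+1}P(0)[x^j,\dots,x^j,\mathbf e_j]=\kappa^q\,\mathbb E\,\nabla^{q+1}P(0)\big[\alpha^1,\dots,\alpha^q,(\sigma_j\beta^1_j\cdots\beta^q_j)_j\big].$$
This is at most $C\kappa^q$. Sum over $q$, with $\sigma_j$ the sign of (5). ∎

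### B.3 The checkpoint expansion

Let $M$ be the least number at least $2$ such that every finite family $h_1,\dots,h_n\in\mathcal P_d$ satisfies
$$\sum_{i=1}^n\|h_i\|\le M\,n^{1/4}\max_a\sum_{i=1}^n|h_i(a)|. \tag{6}$$
It exists and is at most $A^K$, since $\|h\|\le\sum_a|h(a)|$.

A *checkpoint list* is a sequence $1=t_1<\dots<t_m\le K$. Put $t_0=0$ and $t_j=K+1$ for $j>m$. The *level* $\ell(j)$ of $j\in[m]$ is the largest power of two dividing $j$. Write $j^\pm=j\pm\ell(j)$. There are at most $1+\log_2m$ levels. Within one level, the intervals $(t_{j^-},t_j]$ are disjoint, and so are the intervals $[t_j,t_{j^+})$.

For $j\in[m]$ and $u\in[A]$, define the linear operators
$$\partial_{j,u}h(a)=\big[E_{t_j}(T_{t_{j^+}}-T_{t_j})h\big](a_{<t_j},u),\qquad X^\pm_{j,u}h=(1\pm E_{t_{j^-}})\big(\mathbf 1[a_{t_j}=u]\,h\big).$$
Thus $\partial_{j,u}h$ is a difference reward. Agent $t_j$ plays $u$, the policy continues until just before $t_{j^+}$, and the outcome is compared with playing defaults from $t_j$ onward. These operators have three properties.

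**(P1)** The function $\partial_{j,u}h$ depends only on $a_{<t_j}$ and is bounded by $2\|h\|_\infty$. It vanishes if $h$ depends only on $a_{<t_j}$.

**(P2)** For $q\ge1$, $\partial_{j,u}$ maps $\mathcal P_q$ into $\mathcal P_{q-1}$. Indeed, a term $h_V$ is annihilated unless $V$ meets $[t_j,t_{j^+})$. In that case its image depends only on the coordinates of $V$ below $t_j$, by the Markov property.

**(P3)** For every $h\in\mathcal P_d$, $b\in[A]^m$ and $a\in[A]^K$,
$$\sum_j|\partial_{j,b_j}h(a)|\le C\log^{d+1}(2m)\|h\|_\infty.$$
To prove this, fix a level and fill each of its intervals $[t_j,t_{j^+})$ with a policy continuation started at $b_j$. Apply Lemma 7, average over the continuations, and sum over levels.

**Lemma 8 (One step).** *Let $\mathcal H\subset\mathcal P_d$ be finite, $H=1+\sum_{h\in\mathcal H}\|h\|_\infty$ and $\eta\in(0,1]$. There is a checkpoint list with $m\le(CMH/\eta)^6$ such that every $h\in\mathcal H$ satisfies*
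$$\Big\|h-E_0h-\sum_{j,u}X^-_{j,u}\partial_{j,u}h\Big\|\le\eta .$$

*Proof.* Fix $\tau\in(0,1]$. Given $t_j$, let $t_{j+1}$ be the least $t\in(t_j,K]$ with
$$\max_{h\in\mathcal H}\|(T_{t+1}-T_{t_j+1})h\|>\tau.$$
If there is none, stop with $m=j$.

*Length.* The intervals $(t_j,t_{j+1}]$ for $j<m$ are disjoint. Lemma 7 with $b=a$, together with (6), gives
$$\sum_{j<m}\|(T_{t_{j+1}+1}-T_{t_j+1})h\|\le CMm^{1/4}\log^d(2m)\|h\|_\infty .$$
Summed over $h\in\mathcal H$, the left side is at least $(m-1)\tau$. Hence $m\tau\le Qm^{1/3}$ for some $Q=CMH\ge1$. Choosing $\tau=\eta^4/Q^3$ gives $m\le(Q/\eta)^6$ and $m\tau^2\le\eta^2$.

*Remainder.* The function $(T_{t_j+1}-T_{t_j})h$ depends only on $a_{\le t_j}$. Therefore
$$\rho_j:=(1-E_{t_j})(T_{t_{j+1}}-T_{t_j})h=(1-E_{t_j})(T_{t_{j+1}}-T_{t_j+1})h.$$
The choice of $t_{j+1}$ gives $\|\rho_j\|\le\tau$. Moreover, $\rho_j$ depends only on $a_{<t_{j+1}}$ and $E_{t_j}\rho_j=0$. The $\rho_j$ are thus orthogonal, and $\|\sum_j\rho_j\|\le\eta$.

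*Regrouping.* Telescoping gives
$$h-\sum_j\rho_j=T_1h+\sum_{i=1}^mE_{t_i}(T_{t_{i+1}}-T_{t_i})h.$$
The sequence $i,i^-,(i^-)^-,\dots$ deletes the binary ones of $i$ from the lowest upward. Before reaching zero, it visits exactly those $j$ with $j\le i<j^+$. Hence
$$E_{t_i}=E_0+\sum_{j:\ j\le i<j^+}(1-E_{t_{j^-}})E_{t_j}.$$
Substituting, and summing over $i$ first, we obtain
$$h-\sum_j\rho_j=E_0h+\sum_j(1-E_{t_{j^-}})E_{t_j}(T_{t_{j^+}}-T_{t_j})h=E_0h+\sum_{j,u}X^-_{j,u}\partial_{j,u}h.\qquad∎$$

We apply this step in $d$ stages. Stage $s$ has its own checkpoint list, of length $m_s$. A *letter* of stage $s$ is a pair $(j,u)\in[m_s]\times[A]$. Its *position* $t_j$ and its operators are those of that stage's list.

A *word* $w=w_1\cdots w_r$ has one letter $w_s=(j_s,u_s)$ from each stage $s\le r$. Define
$$\partial_w=\partial_{w_r}\cdots\partial_{w_1},\qquad c_w(h)=E_0\partial_wh,\qquad \psi^\pm_w=X^\pm_{w_1}\cdots X^\pm_{w_r}1.$$
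The empty word has $c_\emptyset(h)=E_0h$ and $\psi^\pm_\emptyset=1$. A word is *admissible* if its positions strictly decrease. By (P1), $c_w=0$ for all other words.

A *labeling* $b=(b^1,\dots,b^r)$ assigns an action $b^s_j$ to each checkpoint of each stage $s\le r$. Write $w\sim b$ if $w$ has length $r$ and $u_s=b^s_{j_s}$ for all $s$. These words correspond one-to-one to the index tuples $(j_1,\dots,j_r)$.

**Lemma 9 (Full expansion).** *Let $h_1,\dots,h_n\in\mathcal F_d$ and $\eta\in(0,1]$, and put $\Lambda=\log(nAM/\eta)$. There are $d$ checkpoint lists with $\log m_s\le C\Lambda$ such that, for every $i$,*
$$\Big\|h_i-\sum_{|w|\le d}c_w(h_i)\psi^-_w\Big\|\le\eta. \tag{7}$$
*Moreover, for every $h\in\mathcal P_d$, every labeling $b$ and all signs $\sigma$,*
$$\Big|\sum_{w\sim b}c_w(h)\,\sigma^1_{j_1}\cdots\sigma^r_{j_r}\Big|\le C\Lambda^C\|h\|_\infty. \tag{8}$$

*Proof.* Suppose the stages before $s$ have been chosen, and let $n_s$ be the number of words of length $s-1$. Apply Lemma 8 to all functions $\partial_wh_i$ with $|w|=s-1$, using tolerance $\eta/(dn_s)$. By (P1), $H\le1+2^dnn_s$. Thus $m_s\le(CMnn_s^2/\eta)^6$, and induction gives $\log m_s\le C\Lambda$.

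Substitute each stage's expansion into the previous one. Every $X^-$ is a contraction on $L_2(\pi)$, so each stage adds error at most $\eta/d$. By (P2), $\partial_wh_i$ is constant when $|w|=d$. This proves (7).

The sum in (8) is obtained by applying the operators $\sum_j\sigma^s_j\partial_{j,b^s_j}$ to $h$, for $s=1,\dots,r$, and then applying $E_0$. By (P3), each of these operators multiplies the supremum norm by at most $C\Lambda^{d+1}$. ∎

### B.4 A substitute for orthogonality

Keep the lists of Lemma 9. For an array $\theta$ supported on the admissible words of length $r$, define
$$\|\theta\|_*=\max_b\sum_{w\sim b}|\theta_w|.$$
Expanding the factors $1\pm E$ writes $\psi^+_w$ as a sum of $2^r$ *pieces*, and $\psi^-_w$ as a signed sum of the same pieces. Each piece takes values in $[0,1]$. For admissible $w$, each piece depends on at most $r$ coordinates. These lie among the checkpoints $t_{j_s},t_{j_s^-}$ of the letters, and none exceeds the position of $w_1$.

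**Lemma 10 (Pointwise bound).** *For every $a\in[A]^K$,*
$$\sum_w|\theta_w|\,\psi^+_w(a)\le C\Lambda^r\|\theta\|_* .$$

*Proof.* We use induction on $r$, for arbitrary lists with $\log m_s\le C\Lambda$. The case $r=0$ is immediate. Split off the first letter:
$$\sum_w|\theta_w|\psi_w^+=\sum_j(1+E_{t_{j^-}})G_j,\qquad G_j=\sum_{u,w'}|\theta_{(j,u)w'}|\,\mathbf 1[a_{t_j}=u]\,\psi^+_{w'}.$$
Here $w'$ has letters from stages $2,\dots,r$.

For fixed $a$, put $\theta'_{w'}=\sum_j|\theta_{(j,a_{t_j})w'}|$. Using the labels $b^1_j=a_{t_j}$ shows that $\|\theta'\|_*\le\|\theta\|_*$. The induction hypothesis gives
$$\sum_jG_j(a)\le Q:=C\Lambda^{r-1}\|\theta\|_*\quad\text{for every }a. \tag{9}$$

Now fix $a$ and a level, and build a random joint action $a'$. Independently for each $j$ of this level, with probability $1/2$, replace $a$ on $(t_{j^-},t_j]$ by a policy continuation of $a_{\le t_{j^-}}$.

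Each $G_j$ is a sum of nonnegative functions $\phi$ of at most $d$ coordinates, the largest of which is $t_j$. With probability at least $2^{-d}$, the $j$th interval is replaced and no other interval meeting those coordinates is replaced. Conditional on this event, $\phi(a')$ has mean $E_{t_{j^-}}\phi(a)$. By nonnegativity and (9),
$$\sum_{j\text{ in the level}}E_{t_{j^-}}G_j(a)\le2^d\,\mathbb E\sum_jG_j(a')\le2^dQ.$$
Sum over the at most $C\Lambda$ levels and add (9). ∎

**Lemma 11 (Mean-square bound).** *With $\theta^2$ denoting the entrywise square,*
$$\Big\|\sum_w\theta_w\psi^-_w\Big\|^2\le C\Lambda^C\|\theta^2\|_* .$$

*Proof.* Normalize so that $\|\theta^2\|_*=1$. Then $|\theta_w|\le1$. Put
$$\bar m=A\max_sm_s,\qquad U=(2\bar m)^{2d},\qquad \kappa=1+\log_2\bar m,\qquad \Theta=18\kappa^2\log U.$$
Define $Z_v=\theta_v$ for $|v|=r$, and $Z_v=\sum_{j,u}X^-_{j,u}Z_{v(j,u)}$ for shorter words. We must bound $\|Z_\emptyset\|^2$. We have $|Z_v|\le(2\bar m)^{r-|v|}$. By admissibility, $Z_{v(j,u)}$ depends only on $a_{<t_j}$.

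Fix $v$ with $|v|<r$ and put
$$G_j=\sum_u\mathbf 1[a_{t_j}=u]Z_{v(j,u)},\qquad D_j=(1-E_{t_{j^-}})G_j.$$
Then $Z_v=\sum_jD_j$. Each $D_j$ depends only on $a_{\le t_j}$, and the intervals $(t_{j^-},t_j]$ of one level are disjoint. So the $D_j$ of one level are martingale differences, with $D_j$ conditioned on $a_{\le t_{j^-}}$. Their quantity $S$ in Lemma 6 satisfies
$$S\le3\sum_j(1+E_{t_{j^-}})G_j^2=3\sum_{j,u}X^+_{j,u}\big(Z_{v(j,u)}^2\big)\le6\bar m(2\bar m)^{2d-2}\le U,$$
where $j$ ranges over that level.

Apply Cauchy–Schwarz over the at most $\kappa$ levels, and Lemma 6 within each. This gives the pointwise inequality
$$Z_v^2\le\Theta\sum_{j,u}X^+_{j,u}\big(Z_{v(j,u)}^2\big)+\xi_v,\qquad \xi_v\ge0,\quad \mathbb E_\pi\xi_v\le\Theta/U.$$

The operators $X^+$ preserve order and at most double the mean of a nonnegative function. There are at most $\bar m^s$ words of length $s$. Iterating therefore yields
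$$\|Z_\emptyset\|^2\le\Theta^r\,\mathbb E_\pi\sum_w\theta_w^2\psi^+_w+\frac{\Theta^r}{U}\sum_{s<r}(2\bar m)^s .$$
By Lemma 10, this is at most $\Theta^r(C\Lambda^r+1)$. Finally, $\Theta\le C\Lambda^3$. ∎

### B.5 Removing the team size

**Lemma 12.** $M\le CA^{2d+2}$.

*Proof.* Take $h_1,\dots,h_n\in\mathcal P_d$ with $\max_a\sum_i|h_i(a)|\le1$. Apply Lemma 9 with $\eta=1/n$, so that $\Lambda=\log(n^2AM)$. Let $\Phi_{b,\sigma}(h)$ denote the sum in (8). It is linear in $h$, and every signed sum of the $h_i$ lies in $\mathcal F_d$. Hence
$$\sum_i|\Phi_{b,\sigma}(h_i)|\le C\Lambda^C\quad\text{for all }b,\sigma. \tag{10}$$

Call a labeling *constant* if it uses one action per stage. Each word of length $r$ is consistent with exactly one of the $A^r$ constant labelings. By (7), Lemma 11, the bound $\|\theta^2\|_*\le\sum_w\theta_w^2$ and (3),
$$\|h_i\|\le\frac1n+|E_0h_i|+C\Lambda^C\sum_{r=1}^d\ \sum_{b\text{ constant}}\mathbb E_\sigma|\Phi_{b,\sigma}(h_i)|.$$
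Sum over $i$ and use (10):
$$\sum_i\|h_i\|\le CA^d\log^C(n^2AM)\le CA^d(n^2AM)^{1/8}\le CA^{d+1}M^{1/8}\,n^{1/4}.$$
The family was arbitrary, so minimality of $M$ in (6) gives $M\le\max\{2,CA^{d+1}M^{1/8}\}$. Since $M$ is finite, the claim follows. ∎

### B.6 Deleting small coefficients

Apply Lemma 9 to the single function $f$ with $\eta=\sqrt\epsilon/2$. By Lemma 12, $\Lambda\le C\mathcal L$. Write $c_w=c_w(f)$ and $p=2d/(d+1)$.

Fix a length $r\in[d]$ and a slot $s\le r$, and define
$$I_j(b)=\Big(\sum_{w\sim b,\ j_s=j}c_w^2\Big)^{1/2},\qquad \mu_j=\max_bI_j(b).$$
By (8) and (4), and since $p\ge2r/(r+1)$, there is $\Gamma=C\mathcal L^C\ge1$ such that every labeling satisfies
$$\sum_jI_j(b)\le\Gamma,\qquad \sum_{w\sim b}|c_w|^p\le\Gamma. \tag{11}$$
Enlarge $\Gamma$ so that it also bounds the factors in Lemmas 10 and 11.

We claim that $\sum_j\mu_j\le A^{d-1}\Gamma$. For each $j$, let $u_j^*$ be the label $b^s_j$ in a labeling attaining $\mu_j$. Consider the $A^{r-1}$ labelings that use $(u_j^*)_j$ in slot $s$ and are constant in every other slot. Every word counted in $\mu_j^2$ is consistent with one of them. Thus $\mu_j$ is at most the sum of $I_j(b)$ over these labelings, and (11) proves the claim.

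Fix $\tau>0$. Call the index $j$ *influential* for $(r,s)$ if $\mu_j>\tau$. There are at most $A^{d-1}\Gamma/\tau$ such indices. *Keep* a nonempty word if all its indices are influential and $|c_w|>\tau^{(d+1)/2}$. Set
$$g=E_0f+\sum_{w\text{ kept}}c_w\psi^-_w .$$

*Error.* For any labeling, (11) and $2-p=2/(d+1)$ show that the words with small coefficients contribute at most $\tau\Gamma$ to $\sum_{w\sim b}c_w^2$. The words with a non-influential index in a given slot contribute at most $\tau\sum_jI_j(b)\le\tau\Gamma$. Applying Lemma 11 to the discarded words of each length gives
$$\|f-g\|\le\eta+d\,\Gamma\sqrt{(d+1)\tau}.$$
This equals $\sqrt\epsilon$ for $\tau=\epsilon/(4d^2(d+1)\Gamma^2)$.

*Agents.* Let $J$ contain the checkpoints $t_j$ and $t_{j^-}$ of all influential indices, omitting $t_0$. Then $|J|\le2d^2A^{d-1}\Gamma/\tau$. Every piece of a kept word depends on at most $d$ agents of $J$.

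*Mass.* A kept coefficient satisfies $|c_w|\le|c_w|^p\tau^{-(d-1)/2}$. Group the pieces by their coordinate sets. By Lemma 10 and (11), the resulting representation has mass at most
$$1+\max_a\sum_{w\text{ kept}}|c_w|\psi^+_w(a)\le1+d\,\Gamma^2\tau^{-(d-1)/2}.$$
Substituting $\tau$ proves Theorem 2. ∎

## C Proofs of the upper bounds

Suppose $g$ has a representation of mass at most $B$. Setting $\theta_{(V,u)}=g_V(u)$ gives $g=g_\theta$ and $\sum_i|\theta_i|\phi_i(a)\le B$ for all $a$. Averaging under $\pi$ gives $\sum_ip_i|\theta_i|\le B$. Averaging under the uniform distribution, and then using Cauchy–Schwarz, gives
$$\sum_i|\theta_i|\le A^dB,\qquad \sum_i\sqrt{p_i}\,|\theta_i|\le A^{d/2}B. \tag{12}$$

### C.1 Proof of Theorem 3

Let $\zeta_i=N^{-1}\sum_nR^{(n)}\phi_i(a^{(n)})-\mathbb E_\pi[f\phi_i]$. Each summand lies in $[-1,1]$ and has variance at most $p_i$. By Bernstein's inequality and a union bound, $|\zeta_i|\le\lambda_i$ for all $i$ with probability at least $1-\delta$.

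The objective (2) equals
$$\|g_\theta-f\|^2-\|f\|^2+2\sum_i(\lambda_i|\theta_i|-\zeta_i\theta_i).$$
On the event above, the last term lies between $0$ and $4\sum_i\lambda_i|\theta_i|$. Hence, for every $\theta$,
$$\|\hat f-f\|^2\le\|g_\theta-f\|^2+4\sum_i\lambda_i|\theta_i|.$$

Take $g_\theta$ from Theorem 2, applied to the minimizer $f^\circ$ with accuracy $\epsilon/4$. Its mass is at most $B=C\mathcal L^C\epsilon^{-(d-1)/2}$. For $N\ge A^d\nu$, (12) gives
$$\|\hat f-f\|^2\le2\|f-f^\circ\|^2+\epsilon/2+16B\sqrt{A^d\nu/N}.$$
Since $\nu\le C\mathcal L\log(K/\delta)$, the assumed batch size makes the last term at most $\epsilon/2$. Equation (1) completes the proof. ∎

### C.2 Proof of Theorem 4(a)

Put $\epsilon'=\epsilon/24$. Let $J_0$ and $B$ be the bounds on $|J|$ and on the mass in Theorem 2 at accuracy $\epsilon'$. By (12), the approximant $g$ lies, as an element of $L_2(\pi)$, in the convex hull of zero and the functions
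$$\pm A^{d/2}B\,\phi_i/\sqrt{p_i},\qquad i=(V,u),\quad V\subseteq J,\quad p_i>0.$$
Each has norm $A^{d/2}B$. An average of $s=\lceil A^dB^2/\epsilon'\rceil$ independent draws from the convex combination has expected squared distance at most $\epsilon'$ from $g$. This is Maurey's argument (Pisier, 1981).

Let $\mathcal G$ consist of all such averages, for all $J$ with $|J|\le J_0$, clipped to $[-1,1]$. This class does not depend on $f$. It satisfies $\min_{h\in\mathcal G}\|h-f\|^2\le4\epsilon'$ and
$$\log|\mathcal G|\le J_0\log(K+1)+s\log\big(3(J_0A+1)^d\big)\le C\mathcal L^C\epsilon\Psi.$$

Let $\hat f$ minimize the empirical squared loss over $\mathcal G$ on $N$ rollouts. The variable $Y_h=(h(a)-R)^2-(f(a)-R)^2$ satisfies
$$\mathbb EY_h=\|h-f\|^2,\qquad |Y_h|\le4,\qquad \mathbb EY_h^2\le16\,\mathbb EY_h.$$
By Bernstein's inequality, with probability at least $0.9$ the empirical mean of every $Y_h$ is within $\frac12\mathbb EY_h+C\log(20|\mathcal G|)/N$ of its mean. On this event,
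$$\|\hat f-f\|^2\le12\epsilon'+C\log(20|\mathcal G|)/N.$$
This is at most $\epsilon$ when $N\ge C\mathcal L^C\Psi$. Apply (1). ∎

### C.3 Proof of Theorem 5(a)

The pairs $(a_k,z_k)$ form a Markov chain on $AW$ states. A function in $\mathcal F_d$, viewed as a function of these pairs, still has order $d$ and is bounded by one on the whole enlarged product space. The first $k$ pairs and the prefix $a_{\le k}$ determine each other, so the credits are unchanged. ∎

## D Proofs of the lower bounds

All three constructions use the following form of the Assouad–Fano argument. Write $d_H$ for Hamming distance.

**Lemma 13.** *Fix any policy. Let $\omega_1,\dots,\omega_n$ be independent and uniform on a set of size $q\ge2$, and let $f_\omega\in\mathcal P_d$. Suppose that:*

1. *$\|f_\omega\|_\infty\le1/2$ with probability at least $0.99$;*
2. *$\operatorname{Var}_\pi(f_\omega-f_{\omega'})\ge100\,\epsilon\,d_H(\omega,\omega')/n$ for all $\omega,\omega'$;*
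3. *changing only $\omega_i$ changes $f_\omega(a)$ by at most $\gamma_i(a)$, where $\sum_i\gamma_i(a)^2\le\Sigma$ for every $a$.*

*Then $N^*(\pi)\ge0.15\,n\log q/\Sigma$.*

*Proof.* Let the rewards be $\pm1$, with mean $f_\omega$ clipped to $[-1/2,1/2]$. A valid algorithm estimates the credits of $f_\omega$ to error $\epsilon$ with probability at least $0.89$.

Let $\hat\omega$ index the family of credits closest to the output. On success, (1) and the triangle inequality give $\operatorname{Var}_\pi(f_\omega-f_{\hat\omega})\le4\epsilon$, so $d_H(\omega,\hat\omega)\le0.04n$. The error probability averaged over coordinates is therefore at most $0.15$.

Let $\mathcal T$ be the transcript, including the algorithm's randomness, and let $h_2$ be binary entropy in nats. Independence, Fano's inequality and concavity give
$$\sum_iI(\omega_i;\mathcal T\mid\omega_{-i})\ge n\big(0.85\log q-h_2(0.15)\big)\ge0.2\,n\log q.$$

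Two sign variables with means $x,y\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(x-y)^2$. Conditional on the past and on $\omega_{-i}$, a call at $a$ thus reveals at most $\frac43\gamma_i(a)^2$ about $\omega_i$. By the chain rule, the left side is at most $\frac43N\Sigma$. ∎

### D.1 Proof of Theorem 4(b)

Let the agents be independent and uniform. Put $A'=\lfloor A/2\rfloor$, and for $u\in[A']$ let $\chi_u(x)=\mathbf 1[x=2u]-\mathbf 1[x=2u-1]$. These functions are centered, have disjoint supports, and have second moment $2/A$.

**Estimating interactions.** Take $d$ disjoint groups of $m$ agents. With one sign $\omega_{\mathbf k,\mathbf u}$ per term, let
$$f_\omega(a)=\gamma\sum_{\mathbf k,\mathbf u}\omega_{\mathbf k,\mathbf u}\prod_{s=1}^d\chi_{u_s}(a_{k_s}),$$
where $k_s$ ranges over group $s$ and $\mathbf u\in[A']^d$. Here $n=(mA')^d$. At most $m^d$ terms are nonzero at any $a$, so we may take $\Sigma=4\gamma^2m^d$. Orthogonality gives
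$$\operatorname{Var}_\pi(f_\omega-f_{\omega'})\ge4\gamma^2m^d(2/3)^d\,d_H(\omega,\omega')/n.$$

Choose $\gamma^{-2}=8(d+8)m^{d+1}\log A$. By Hoeffding's inequality and a union bound over the $A^{dm}$ relevant joint actions, condition 1 fails with probability at most $2A^{-8m}<0.01$. Condition 2 holds for $m=\lfloor c/(\epsilon\log A)\rfloor$ with $c$ small. If this $m$ is at least one, Lemma 13 gives
$$N^*\ge cA^dm^{d+1}\log A.$$
Otherwise $\epsilon\log A>c$. We then take $m=1$ and $\gamma=1/2$, which gives $N^*\ge cA^d$ for small $\epsilon_0$.

In both cases $dm\le\epsilon^{-2}\le K$ for small $\epsilon_0$, and
$$N^*\ge c\,A^d\epsilon^{-d-1}/\log^{d+1}A.$$

**Locating agents.** Let the first $d-1$ actions form an address $v\in[A]^{d-1}$. Among the other agents, take $m=\lfloor1/(300\epsilon)\rfloor$ groups of size $q=\lfloor(K-d)/m\rfloor$. For small $\epsilon_0$ we have $m\ge1$ and $q\ge\sqrt K\ge2$.

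For each address $v$ and group $i$, let $\omega_{v,i}$ be a uniformly random agent of that group. With $\chi=\sum_u\chi_u$, define
$$f_\omega(a)=\frac1{2m}\sum_v\mathbf 1[a_{<d}=v]\sum_{i=1}^m\chi(a_{\omega_{v,i}}).$$
This function has order $d$ and is bounded by $1/2$. Here $n=mA^{d-1}$ and $\Sigma=1/m$. Since $\mathbb E\chi^2\ge2/3$,
$$\operatorname{Var}_\pi(f_\omega-f_{\omega'})\ge\frac{d_H(\omega,\omega')}{3mn}.$$
Lemma 13 gives
$$N^*\ge0.15\,m^2A^{d-1}\log q\ge cA^{d-1}\epsilon^{-2}\log K.$$
The larger of the two lower bounds is at least half their sum. ∎

### D.2 Proof of Theorem 5(b)

Write actions as signs and put $r=\lfloor d/2\rfloor$. Take $r$ consecutive groups of $W$ agents. Each group independently plays a uniformly random row of a $W\times W$ Hadamard matrix with rows $H_1,\dots,H_W$. Any remaining agents play $+1$. At each position of a group, at most $W$ row prefixes are possible, so this policy has memory $W$.

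Let $a^{[i]}$ denote the actions of group $i$. For $\mathbf s\in[W]^r$, put
$$F_{\mathbf s}(a)=\prod_{i=1}^r\Big(\frac{\langle a^{[i]},H_{s_i}\rangle}{W}\Big)^2 .$$
These functions are nonnegative and have order at most $2r\le d$. By Parseval's identity, they sum to one at every joint action. On the support of the policy, $F_{\mathbf s}$ is the indicator that the chosen rows are $\mathbf s$.

Divide $[W]^r$ into $n=W^r/2$ pairs $(\mathbf s_j,\mathbf s_j')$. For signs $\omega_j$, let
$$f_\omega=\frac12\sum_j\omega_j\big(F_{\mathbf s_j}-F_{\mathbf s_j'}\big).$$
Then $\|f_\omega\|_\infty\le1/2$ and $\operatorname{Var}_\pi(f_\omega-f_{\omega'})=d_H(\omega,\omega')/n$. We may take $\gamma_j=F_{\mathbf s_j}+F_{\mathbf s_j'}$ and $\Sigma=1$. For $\epsilon\le0.01$, Lemma 13 gives
$$N^*\ge0.075\,W^r\log2\ge W^r/20.\qquad∎$$
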